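# The Critical Momentum of Stochastic Accelerated Gradient Descent on Least Squares with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when momentum makes stochastic gradient descent (SGD) mix faster on least-squares problems with a large spectral gap. The dimension, the law of the whitened input, the top $m$ covariance eigenvalues, the stepsize and the extrapolation rule are fixed. The other eigenvalues lie anywhere between $\mu$ and $\sigma$, and $\sigma\to0$. Inputs have finite fourth moments and need no symmetry or independence. The answer depends on the tail index $s$ of the method run with momentum $\beta=1$ on the top $m$ directions, which we assume is positive.

For $1<s<2$ and $\beta$ near one, second moments blow up and there is a sharp transition at $1-\beta=\sigma^{s/2+o(1)}$. With more damping, the chain mixes in Wasserstein-1 distance at essentially the rate of the noiseless method. With less, it diverges almost surely. For $s<1$, no momentum improves on the order of the Wasserstein-1 rate of SGD. The negative results need two non-degeneracy conditions, met by bounded densities and by generic finite datasets with enough points. On a two-dimensional Gaussian with small stepsize, Nesterov's method mixes at the accelerated rate although it is unstable in mean square.

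## 1 Introduction

A stochastic gradient method with constant parameters is a Markov chain, and its speed is the rate at which it forgets its initialization. Momentum is meant to increase this rate. We study whether it does on the least-squares problem

$$\min_{w\in\mathbb R^d}\ \tfrac12\,\mathbf E\,(y-w^\top x)^2 .$$

After a rotation, $\mathbf E\,xx^\top=S=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d=\mu>0$.

**The SAGD chain.** Let $(x_n,y_n)$ be independent samples. Stochastic accelerated gradient descent (SAGD) with stepsize $\gamma$, momentum $\beta\in[0,1]$ and extrapolation $\alpha\ge0$ is

$$v_{n+1}=\beta v_n-\gamma x_n\big(x_n^\top(w_n+\alpha v_n)-y_n\big),\qquad w_{n+1}=w_n+v_{n+1}.$$

SGD is the case $\alpha=\beta=0$, and Nesterov's method is the case $\alpha=\beta$. The state $U_n=(w_n,v_n)$ satisfies $U_{n+1}=A_nU_n+\gamma y_n(x_n,x_n)$, where

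$$A_n=\begin{bmatrix}I&\beta I\\0&\beta I\end{bmatrix}-\gamma\begin{bmatrix}x_n\\x_n\end{bmatrix}\begin{bmatrix}x_n^\top&\alpha x_n^\top\end{bmatrix}.\tag{1}$$

**Mixing in mean square.** The relaxation time of SGD is at least of order $\sigma_1/\mu$. Zhang, Daneshmand and Hofmann [1] asked when SAGD does better. For symmetric inputs they gave a sufficient condition for Wasserstein-2 mixing in terms of four moments. They derived the accelerated rate on two examples, each with one large and one small eigenvalue. They also pointed to the Lyapunov exponent of $A_n\cdots A_1$ as the underlying quantity, and left non-symmetric inputs open.

A mean-square condition can fail because of trajectories that are almost never observed, so its failure says little about the chain. This leaves the following question.

> *How much momentum can the chain tolerate before it diverges, and how fast does it mix up to that point?*

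**The critical momentum.** We answer it for spectra with a large gap, which is the regime of the examples in [1]. Fix the law of $S^{-1/2}x$ and the eigenvalues $\sigma_1,\dots,\sigma_m$, and let $\sigma=\sigma_{m+1}\to0$. We call the first $m$ directions *stiff* and the others *flat*. The tail index $s\in[0,2]$ is the supremum of the moment orders, up to two, in which SAGD with $\beta=1$ contracts on the stiff directions alone. For small damping $\theta=1-\beta$ and any fixed $\epsilon>0$, under the assumptions of Section 3, we prove the following.

| Tail index | Damping | Behaviour of the full chain |
|---|---|---|
| $1<s\le2$ | $\theta\ge\sigma^{s/2-\epsilon}$ | mixes in $W_1$ at $1-o(1)$ times the noiseless rate |
| $1\le s<2$ | $\theta\le\sigma^{s/2+\epsilon}$ | diverges almost surely, with Lyapunov exponent $\sigma^{s/2+o(1)}$ |
| $0<s<1$ | $\theta\le\sigma^{s/(1+s)+\epsilon}$ | diverges almost surely, with Lyapunov exponent $\sigma^{s/(1+s)+o(1)}$ |

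Suppose, for instance, that all flat eigenvalues are of order $\mu$ and that $\theta=\sqrt\mu$, the usual accelerated choice. Stability of the stiff directions only requires $s>0$. Mean-square stability requires $s=2$. The true boundary between accelerated mixing and divergence is $s=1$.

## 2 Related Works

Dieuleveut, Durmus and Bach [2] developed the Markov chain view of constant-step SGD. Can, Gürbüzbalaban and Zhu [3] proved accelerated Wasserstein convergence under additive noise. Lee, Zummo and Wu [4] and Wu [5] obtain $L^p$ contraction for momentum methods, including $1<p<2$, when the stepsize is small relative to the damping. The acceleration results in [4] are in mean square.

Jain et al. [6] showed that a suitably tuned scheme accelerates in mean square under fourth-moment conditions. Kidambi et al. [7], Liu and Belkin [8] and Morwani et al. [9] gave mean-square lower bounds for momentum methods. We do not propose a faster tuned method than [6]. We describe what SAGD does at parameters where second moments explode, about which these analyses give no information. Meterez et al. [10] discuss the difference between mean-square and Lyapunov stability for SGD on quadratics.

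The tail index of a random recursion goes back to Kesten [11] and was brought to SGD in [12, 13]. Derrida and Hilhorst [14] predicted that it sets the size of the Lyapunov exponent when a contracting direction is weakly coupled to a neutral one. For positive $2\times2$ matrices, Genovese, Giacomin and Greenblatt [15] proved this for indices below one, and Havret [16] obtained expansions and bounds for larger indices. Our starting idea is theirs. Our matrices have arbitrary size and signs, and the neutral block is a shear, so even the sign of the exponent needs a different argument.

For the sign we adapt Furstenberg's principle that volume-preserving random products expand [17]. Related power laws are known in physics for Schrödinger operators with heavy-tailed potentials [18]. The expansion in Section 6 uses the weak-disorder method of Pastur and Figotin [19].

## 3 Preliminaries

**Notations.** We write $\nu(U)$ for the law of $U$, $W_p$ for the Wasserstein distance between laws with finite $p$-th moments, and $\rho(\cdot)$ for the spectral radius. Put $\Pi_n=A_{n-1}\cdots A_0$. The Lyapunov exponent

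$$\lambda=\lim_{n\to\infty}\tfrac1n\log\|\Pi_n\|$$

exists almost surely and is deterministic [20].

**Input distribution.** Write $x=S^{1/2}z$, so that $\mathbf E\,zz^\top=I$. We always assume $\mathbf E|z|^4<\infty$ and $\mathbf E\,y^2<\infty$. The following data are fixed:

- the law of $z$ and an integer $1\le m<d$;
- the eigenvalues $\sigma_1,\dots,\sigma_m$ and the stepsize $\gamma$;
- the extrapolation $\alpha$, which is a constant or a continuous function of $\beta$.

Constants $c,C>0$, including those hidden in $\asymp$, may depend on these data and on exponents such as $p$ and $\epsilon$. They never depend on $\theta=1-\beta$ or on the flat eigenvalues $\sigma=\sigma_{m+1}\ge\dots\ge\sigma_d=\mu$.

The negative results use two more conditions.

**Assumption 1 (Non-degeneracy).** For all nonzero $e,f\in\mathbb R^d$, the product $(e^\top z)(f^\top z)$ is not almost surely constant.

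**Assumption 2 (Invertibility).** For some $c>0$, the moment $\mathbf E\big|\beta-\alpha\gamma|x|^2\big|^{-c}$ stays bounded as $\theta,\sigma\to0$.

Both hold if $z$ has a bounded density. For the second, the case $\alpha>0$ follows from $\mathbf P(|\beta-\alpha\gamma|x|^2|\le t)\le \mathbf P(|z|>R)+CR^{d-1}\sqrt t$, with $R$ a small power of $1/t$. Both also hold for a finite dataset that lies on no quadric and has no point with $\alpha\gamma\sum_{i\le m}x_i^2=1$ at $\beta=1$.

**Tail index.** Let $Z_n$ be the matrix (1) built from the first $m$ coordinates of $x_n$. At $\beta=1$, define

$$\varphi(p)=\lim_{n\to\infty}\tfrac1n\log\mathbf E\|Z_n\cdots Z_1\|^p,\qquad s=\sup\{p\in(0,2]:\varphi(p)<0\},$$

with $s=0$ if the set is empty. We assume $s>0$ throughout, so the stiff chain by itself contracts almost surely. This forces $\alpha>0$ at $\beta=1$, since otherwise $\det Z_n=1$. By convexity, $\varphi<0$ on $(0,s)$ and $\varphi>0$ on $(s,2]$.

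## 4 Mixing analysis

Let $\delta=-\log\rho(\mathbf EA_0)$ be the rate of the noiseless method. The mean of $U_n$ follows the noiseless recursion, so the chain cannot mix in $W_1$ from every initial state at a rate above $\delta$.

**Theorem 1 (Mixing).** Let $1<p<s$ and $0<\epsilon<1$. There are $c,C>0$ with the following property. If $\theta\le c$ and $\sigma^{p/2}\le c\,\theta$, then SAGD has a unique invariant distribution $\pi$, and

$$W_1(\nu(U_n),\pi)\le C\delta^{-4}e^{-(1-\epsilon)\delta n}\,W_1(\nu(U_0),\pi),\qquad \delta\asymp\min\{\theta,\mu/\theta\}.$$

The law $\pi$ depends on $\beta$ in general, as the stationary variances in [4] show. We do not use its identification with the invariant law of SGD proposed in [1].

Our main result is the converse.

**Theorem 2 (Divergence).** Suppose Assumptions 1 and 2 hold and $0<s<2$. Put

$$\chi=\max\Big\{\frac s2,\ \frac s{1+s}\Big\}.$$

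For every $\epsilon>0$, if $\sigma$ is small enough and $0\le\theta\le\sigma^{\chi+\epsilon}$, then

$$\sigma^{\chi+\epsilon}\le\lambda\le\sigma^{\chi-\epsilon}.$$

For Lebesgue-almost every initial state, $|U_n|$ then grows exponentially, almost surely.

A single flat direction is enough, and it may depend on the stiff ones in any way that the assumptions allow. Among the flat eigenvalues, only the largest affects the threshold.

## 5 Parameter tuning

Define the relaxation time $t_k(\beta)$ as the infimum of all $t$ such that $W_k(\nu(U_n),\pi)=O(e^{-n/t})$ from every deterministic initial state, for some invariant law $\pi$. Set $t_k(\beta)=\infty$ if there is no such $t$. Let $t_k^*=\inf_{\beta\in[0,1]}t_k(\beta)$.

**Corollary 3 (The best momentum).** Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ and all small enough $\sigma$:

1. If $0<s<1$, then $t_1^*\ge c/\mu$.
2. If $1<s<2$, then
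$$c\max\Big\{\frac1{\sqrt\mu},\frac{\sigma^{s/2+\epsilon}}\mu\Big\}\le t_1^*\le C\max\Big\{\frac1{\sqrt\mu},\frac{\sigma^{s/2-\epsilon}}\mu\Big\}.$$
The upper bound also holds for $s=2$.
3. If $0<s<2$, then $t_2^*\ge c/\mu$.

Apart from the boundary case $s=1$, tuning the momentum therefore beats SGD in $W_1$ by an unbounded factor if and only if $s>1$. For $s<2$, part 3 shows that no $W_2$ analysis can detect this gain. If $1<s<2$ and $\sigma=\mu^r$ with $0<r\le1$, then $t_1^*=\mu^{-\max\{1/2,\,1-rs/2\}+o(1)}$.

## 6 Examples

With one stiff direction and a small stepsize, the tail index is explicit.

**Lemma 4.** Let $m=1$ and $\sigma_1=1$. Suppose $z_1$ has all moments and $\varkappa=\mathbf Ez_1^4-1>0$. For fixed $p>0$, with $\alpha$ evaluated at $\beta=1$,

$$\varphi(p)=\frac{p\gamma}2\Big(\frac{(p+2)\varkappa}8-\alpha\Big)+O(\gamma^{3/2}).$$

As $\gamma\to0$, the index $s$ therefore tends to $8\alpha/\varkappa-2$, clipped to $[0,2]$. If $z_1$ is standard Gaussian and $\alpha=\beta$, then $1<s<2$ for all small $\gamma$.

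We apply this to the Gaussian example of [1], where acceleration was obtained with $\alpha=2$.

**Corollary 5 (Gaussian inputs).** Let $x\sim\mathcal N(0,\mathrm{diag}(1,\mu))$ and $\beta=1-\sqrt\mu$. Fix the extrapolation, then a small enough $\gamma$, and let $\mu\to0$.

1. If $\alpha>3/4$, then $t_1(\beta)\asymp\mu^{-1/2}$.
2. If $1/2<\alpha<3/4$, then $0<s<1$ and the chain diverges with $\lambda=\mu^{s/(1+s)+o(1)}$.
3. Nesterov's method has $t_1(\beta)\asymp\mu^{-1/2}$ and $t_2(\beta)=\infty$.

*Proof.* Here $\varkappa=2$, so $s\to\min\{4\alpha-2,2\}$. If $s>1$, Theorem 1 applies because $\mu^{p/2}\ll\sqrt\mu$. If $s<1$, Theorem 2 applies because $\chi<1/2$. The statement about $t_2$ follows from $s<2$ and Lemma 8 below. ∎

## 7 Proof outline for Theorem 2

**Spikes.** From any state, the stiff directions amplify the typical residual by a factor $R$ with probability at least about $R^{-s}$, within $O(\log R)$ steps. Each $A_n$ is a rank-one perturbation of a fixed matrix. This lets us chain amplifications and rule out cancellation one sample at a time (Lemmas 7 and 8).

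**The time scale.** Over $b$ steps, a unit residual changes the flat part of later residuals by about $a=\min\{\sigma b,\sqrt\sigma\}$. A spike matters when $R\approx1/a$. One such spike is expected when $ba^s\approx1$, that is, when $b\approx\sigma^{-\chi}$.

**Volume preservation.** A spike is so brief that it changes flat velocities and almost leaves flat positions alone. It therefore acts as a shear, and the flat block of the product has determinant close to one (Lemma 12). Large momentum is essential in this step.

**Growth.** A product with determinant near one cannot stay bounded across a very large factor. Smaller, earlier spikes make it unlikely that the state misses the expanded direction (Lemma 13). The state therefore grows with high probability (Lemma 14), and repeated growth outweighs the cost of the failures.

## 8 Discussions

Under a large spectral gap, the momentum that SAGD tolerates is set by a fractional moment of its stiff directions and by the first eigenvalue below the gap. Three questions remain open.

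- We locate the transition only up to a factor $\sigma^{o(1)}$, and our constants depend on the dimension.
- For $s\le1$ and damping above $\sigma^\chi$, we do not determine the sign of $\lambda$.
- For $s=2$ we have only the sufficient condition of Theorem 1.

## Supplementary

### A.1 Consequences of the assumptions

We use two classical inequalities. For martingale differences $\Delta_j$ in a fixed dimension and $0<p\le2$,

$$\mathbf E\Big|\sum_j\Delta_j\Big|^p\le C\sum_j\mathbf E|\Delta_j|^p.\tag{2}$$

This is subadditivity for $p\le1$ and the von Bahr–Esseen inequality [21] otherwise. Next, let $\mathcal Q(V,h)=\sup_t\mathbf P(t\le V\le t+h)$. For independent real $V_j$, the Kolmogorov–Rogozin inequality [22] states that

$$\mathcal Q\Big(\sum_jV_j,h\Big)\le C\Big(\sum_j\big(1-\mathcal Q(V_j,h)\big)\Big)^{-1/2}.\tag{3}$$

**Stiff–flat decomposition.** Unless stated otherwise, $U_n=\Pi_nU_0$ now denotes the difference of two chains driven by the same samples. Let $\mathcal F_n$ be generated by the whitened samples $z_0,\dots,z_{n-1}$. Write

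$$A_n=\mathbf F-\mathbf Bz_nz_n^\top\mathbf C,\qquad \mathbf F=\begin{bmatrix}I&\beta I\\0&\beta I\end{bmatrix},\quad \mathbf B=\gamma\begin{bmatrix}S^{1/2}\\S^{1/2}\end{bmatrix},\quad \mathbf C=\begin{bmatrix}S^{1/2}&\alpha S^{1/2}\end{bmatrix}.$$

We call $o_n=\mathbf CU_n$ the *output* and write $o_n^{\rm f}$ for its flat coordinates. The stiff part $u_n$ of $U_n$ satisfies

$$u_{n+1}=Z_nu_n+\iota_n,\qquad|\iota_n|\le C|z_n|^2|o^{\rm f}_n|.\tag{4}$$

For a flat coordinate $i$, put $\omega_i=\sqrt{\gamma\sigma_i}$. Then

$$\begin{bmatrix}w_{n+1,i}\\v_{n+1,i}\end{bmatrix}=\bar A_i\begin{bmatrix}w_{n,i}\\v_{n,i}\end{bmatrix}-\gamma\sqrt{\sigma_i}\,D_{n,i}\begin{bmatrix}1\\1\end{bmatrix},\qquad \bar A_i=\begin{bmatrix}1-\omega_i^2&\beta-\alpha\omega_i^2\\-\omega_i^2&\beta-\alpha\omega_i^2\end{bmatrix}.\tag{5}$$

Here $D_n=(z_nz_n^\top-I)o_n$ is a martingale difference, and for $p\le2$,

$$\mathbf E|D_n|^p\le C\big(\mathbf E|u_n|^p+\mathbf E|o_n^{\rm f}|^p\big).\tag{6}$$

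Let $\bar A$ be the direct sum of the flat blocks $\bar A_i$.

**Lemma 6 (Stiff block).** Let $0<p<s$ and let $\theta$ be small. Suppose that at each time $j$ an $\mathcal F_j$-measurable vector $\phi_j$ is added to $u_j$, with the convention $\phi_0=u_0$. Then

$$\mathbf E|u_n|^p\le C\sum_{j\le n}e^{-c(n-j)}\big(\mathbf E|\phi_j|^p+\mathbf E|o_j^{\rm f}|^p\big).$$

The bound remains true if $u_j$ is reset to zero at some deterministic times.

*Proof.* Choose $n_0$ with $\mathbf E\|Z_{n_0}\cdots Z_1\|^p<1/2$ at $\beta=1$. By dominated convergence this persists for small $\theta$. Hence $\mathbf E\|Z_n\cdots Z_1\|^p\le Ce^{-cn}$.

Now unroll (4). Each $\phi_j$ and each $\iota_j$ is independent of the product that multiplies it. Apply subadditivity if $p\le1$, and the Minkowski and Hölder inequalities if $p>1$. Resets only delete terms. ∎

**Lemma 7 (One sample).** Under Assumption 1 there is $c_0>0$ such that, for all $t\in\mathbb R$ and $e,f\in\mathbb R^d$,

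$$\mathbf P\big(|t-(e^\top z)(f^\top z)|\ge c_0|e||f|\big)\ge c_0.$$

*Proof.* Otherwise there are unit vectors $e_k\to e$, $f_k\to f$ and numbers $t_k$ with $t_k-(e_k^\top z)(f_k^\top z)\to0$ in probability. Then $(e^\top z)(f^\top z)$ is constant. ∎

**Lemma 8 (Spikes).** Suppose Assumption 1 holds, $s<q\le2$, and $\theta,\sigma$ are small. For every $R\ge2$ there is an integer $1\le\ell\le C\log R$ such that, from every initial state,

$$\mathbf P(|o_\ell|\ge R|o_0|)\ge cR^{-q}.$$

In particular, $\sup_n\mathbf E\|\Pi_n\|^k=\infty$ for $k>q$.

*Proof.* Let $\mathbf R_n=\mathbf CA_{n-1}\cdots A_1\mathbf B$. First take $\beta=1$ and all flat eigenvalues equal to zero, so that $Z_n$ is a diagonal block of $A_n$. Expanding according to the first and last rank-one factor gives

$$\begin{aligned}A_n\cdots A_1={}&\mathbf F^n-\sum_j\mathbf F^{n-j}\mathbf Bz_jz_j^\top\mathbf C\mathbf F^{j-1}\\&+\sum_{j<i}\mathbf F^{n-i}\mathbf Bz_iz_i^\top\,(\mathbf CA_{i-1}\cdots A_{j+1}\mathbf B)\,z_jz_j^\top\mathbf C\mathbf F^{j-1}.\end{aligned}$$

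Take $s<p<q$. The $p$-th moment of the left side grows exponentially, while $\|\mathbf F^n\|\le n+1$. So $\sup_n\mathbf E\|\mathbf R_n\|^p=\infty$, and therefore $\sup_{n,t}t^q\,\mathbf P(\|\mathbf R_n\|>t)=\infty$. Fix $n$ and $t$ with

$$c_0t\ge2,\qquad c_0\,\mathbf P(\|\mathbf R_n\|>t)>(c_0t)^{-q}.$$

By Fatou's lemma these inequalities persist for small $\theta$ and $\sigma$.

For such parameters,

$$o_n=\mathbf CA_{n-1}\cdots A_1\mathbf FU_0-\mathbf R_nz_0z_0^\top o_0.$$

Condition on $z_1,\dots,z_{n-1}$, project on the top left singular vector of $\mathbf R_n$, and apply Lemma 7 to $z_0$. This gives $\mathbf P(|o_n|\ge c_0t|o_0|)\ge(c_0t)^{-q}$ from every state. Iterate $\lceil\log R/\log(c_0t)\rceil$ times using the Markov property. ∎

### A.2 Proof of Theorem 1

Let $\delta_i=-\log\rho(\bar A_i)$ and $\delta^{\rm f}=\min_{i>m}\delta_i$. The eigenvalues of $\bar A_i$ are $1-t_\pm$, where $t_\pm$ are the roots of

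$$t^2-\vartheta t+\omega_i^2=0,\qquad\vartheta=\theta+(1+\alpha)\omega_i^2.\tag{7}$$

**Lemma 9 (Noiseless flat block).** For small $\theta,\sigma$ and $0<\epsilon\le1$, we have $\delta_i\ge0$ and

$$\|\bar A_i^n\|\le C(n+1)e^{-\delta_in},\qquad\|\bar A_i^n\|\le\frac{Ce^{-(1-\epsilon)\delta_in}}{\epsilon(\theta+\omega_i)}.$$

If $\omega_i^2\le\theta$, then $\delta_i\asymp\min\{\theta,\omega_i^2/\theta\}$.

*Proof.* Put $\rho_\pm=1-t_\pm$ and $g=|t_+-t_-|$. The identity

$$\bar A_i^n=\rho_-^nI+\Big(\sum_{j<n}\rho_+^j\rho_-^{n-1-j}\Big)(\bar A_i-\rho_-I)$$

gives $\|\bar A_i^n\|\le Ce^{-\delta_in}\min\{n+1,1/g\}$. Both norm bounds follow once we show $\delta_i+g\ge c(\theta+\omega_i)$.

If the roots are real, with $t_-\le t_+$, then $\vartheta\ge2\omega_i$. Hence $\theta\ge\omega_i$ and $t_+\asymp\theta$. So $\delta_i\asymp t_-=\omega_i^2/t_+\asymp\omega_i^2/\theta$, and $\delta_i+g\ge t_+$.

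If the roots are not real, then $e^{-2\delta_i}=\beta-\alpha\omega_i^2$, so $\delta_i\asymp\theta+\alpha\omega_i^2$. Moreover $\theta\le2\omega_i=2|t_+|\le\vartheta+g$, which gives $\omega_i\le\theta+g$. All claims follow in both cases. ∎

**Lemma 10 (Small gain).** Let $0<p<s$, let $\theta,\sigma,|r|$ be small, and suppose $r<\delta^{\rm f}$. Put

$$k_n=\max_{i>m}\omega_i^2\|\bar A_i^n\|,\qquad G(r)=\sum_{n\ge0}(e^{rn}k_n)^p.$$

If $G(r)\le c$, then $\mathbf E\|\Pi_n\|^p\le C(\delta^{\rm f}-r)^{-2-2p}e^{-prn}$.

*Proof.* Take $|U_0|=1$. By (5) and (2),

$$\mathbf E|o_n^{\rm f}|^p\le C\|\bar A^n\|^p+C\sum_{j<n}k_{n-1-j}^p\,\mathbf E|D_j|^p.$$

Let $\Sigma=\sum_{n\le N}e^{prn}\mathbf E|o^{\rm f}_n|^p$ and $H=\sum_n(e^{rn}\|\bar A^n\|)^p$. Lemma 9 gives $1\le H\le C(\delta^{\rm f}-r)^{-1-p}$. Lemma 6 and (6) give

$$\sum_{n\le N}e^{prn}\big(\mathbf E|u_n|^p+\mathbf E|D_n|^p\big)\le C(1+\Sigma).$$

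Thus $\Sigma\le CH+CG(r)(1+\Sigma)$, so $\Sigma\le CH$ for every $N$. Applying (2) to the flat state in (5) now yields $\sum_ne^{prn}\mathbf E|U_n|^p\le CH^2$. Sum over a basis of initial states. ∎

*Proof of Theorem 1.* The hypotheses give $\omega_i^2\le\theta$, so $\delta^{\rm f}\asymp\min\{\theta,\mu/\theta\}$. Since $p>1$, we have $\rho(\mathbf EZ_0)\le e^{-c}$, and hence $\delta=\delta^{\rm f}$ for small $\theta$. Take $r=(1-\epsilon)\delta$ and apply Lemma 9 with $\epsilon/2$:

$$G(r)\le C\sum_{i>m}\Big(\frac{\omega_i^2}{\theta+\omega_i}\Big)^p\frac1{\delta_i}\le C\Big(\frac{\sigma^{p/2}}\theta+\sigma^{(p-1)/2}\Big).$$

The two terms come from $\omega_i\ge\theta$ and $\omega_i<\theta$, respectively, and both are small. Lemma 10 gives $\mathbf E\|\Pi_n\|\le C\delta^{-4}e^{-rn}$.

The series $\sum_{n\ge0}A_0\cdots A_{n-1}\,\gamma y_n(x_n,x_n)$ therefore converges in $L^1$, and its law $\pi$ is invariant. Coupling two chains through the same samples gives uniqueness and the $W_1$ bound. ∎

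### A.3 Proof of Theorem 2

**The upper bound.** Lemma 9 gives $k_n\le C\min\{\sigma(n+1),\sqrt\sigma\}$. For $p<s$ and small $r<0$, it follows that

$$G(r)\le C\min\{\sigma^p|r|^{-1-p},\ \sigma^{p/2}|r|^{-1}\}.$$

Lemma 10 then yields $\lambda\le C\sigma^{\max\{p/2,\,p/(1+p)\}}$. Take $p$ close to $s$.

The rest of this section proves the lower bound.

**Choice of scales.** Let $K$ be a large constant depending only on $d$ and $s$. It is fixed in the proof of Lemma 14. Put

$$\eta_0=\tfrac1{10}\min\{\epsilon,\ \chi,\ \min(s,1)-\chi\}>0.$$

The intervals $(\sigma^{K\eta},\sigma^\eta)$ with $\eta=\eta_0K^{-j}$, $1\le j\le d$, are disjoint. One of them contains none of the flat ratios $\sigma_i/\sigma$. There are finitely many candidates, so we may treat this $\eta$ as fixed. Set

$$\Gamma=\sigma^{-\eta},\qquad p=s-\eta/2,\qquad q=s+\eta/2.$$

Then $\Gamma^K\le\sigma^{-\eta_0}$, $p\ge s/2$ and $q<2$. Every flat coordinate is either *active*, with $\sigma_i\ge\sigma/\Gamma$, or *passive*, with $\sigma_i\le\sigma\Gamma^{-K}$.

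All statements below are for small $\sigma$. "With high probability" (w.h.p.) means with probability tending to one as $\sigma\to0$, uniformly in the remaining parameters and in the vectors involved. Constants may depend on $\eta$ and $K$. Exponents written $O(1)$ depend only on $d$ and $s$.

For an integer $b\ge1$, define

$$L_i=\min\{b,1/\omega_i\},\qquad a_i=\omega_i^2L_i,\qquad a=a_{m+1}.$$

Then $\sigma_i/\sigma\le a_i/a\le\sqrt{\sigma_i/\sigma}$ and $\gamma\sigma\le a\le\sqrt{\gamma\sigma}$. We use the flat coordinates $Y_i=\sqrt{\sigma_i}\,(w_i,L_iv_i)$ and the norm

$$|U|_*^2=|Y|^2+a|u|^2.$$

From now on, matrices are written in the coordinates $(Y,\sqrt a\,u)$. Equation (5) becomes

$$Y_{n+1,i}=\bar A_iY_{n,i}-a_iD_{n,i}\,(1/L_i,\,1)^\top,\qquad o_{n,i}=(1,\ \alpha/L_i)\,Y_{n,i}.\tag{8}$$

In these coordinates $\bar A_i=E_i(1)+O(\theta+\sigma)$, where $E_i$ is the one-parameter group

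$$E_i(t)=\begin{bmatrix}\cos\omega_it&\sin(\omega_it)/(\omega_iL_i)\\-\omega_iL_i\sin\omega_it&\cos\omega_it\end{bmatrix},\qquad\|E_i(t)\|\le2+|t|/b.$$

Consequently, if $b(\theta+\sigma)\le1$,

$$\|\bar A_i^n-E_i(n)\|\le Cb(\theta+\sigma)\qquad(n\le b).\tag{9}$$

**Lemma 11 (Short products).** Suppose $b(\theta+\sigma)\le1$ and $ba^p\le c$. Allow additions $\phi_j$ and resets as in Lemma 6. For $n\le b$ and each flat $i$,

$$\mathbf E|Y_{n,i}-\bar A_i^nY_{0,i}|^p\le Ca_i^p\Big(b|Y_0|^p+\sum_j\mathbf E|\phi_j|^p\Big).$$

*Proof.* By (2), (8) and (9), the left side is at most $Ca_i^p\sum_{j<b}\mathbf E|D_j|^p$. By (6) and Lemma 6, this is at most

$$Ca_i^p\Big(b\max_{j\le b}\mathbf E|Y_j|^p+\sum_j\mathbf E|\phi_j|^p\Big).$$

Summing over $i$ and using $ba^p\le c$ gives $\max_j\mathbf E|Y_j|^p\le C|Y_0|^p+Ca^p\sum_j\mathbf E|\phi_j|^p$. Substitute this back. ∎

**Blocks.** Let $b$ be the largest integer with $ba^s\le\Gamma^{-20}$. Then

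$$c\,\Gamma^{-20}\sigma^{-\chi}\le b\le C\sigma^{-\chi},\qquad ba^p\le\Gamma^{-19},\qquad ba^q\ge\Gamma^{-21},\qquad b(\theta+\sigma)\le\Gamma^{-K}.\tag{10}$$

Let $X=\Pi_b$ and let $X^{\rm f}$ be its flat-to-flat block. Let $M$ be $X^{\rm f}$ with its passive rows replaced by those of $\bar A^b$. Then $M$ is block triangular with a deterministic passive block. Denote its active block by $M^{\rm a}$.

Apply Lemmas 6 and 11 to initial states with $|Y_0|=1$, $u_0=0$, and to those with $Y_0=0$, $|u_0|=a^{-1/2}$. We obtain

$$\begin{aligned}&\max_{n\le b}\mathbf E\|\Pi_n\|^p\le C,&&\mathbf E\|X-\mathrm{diag}(X^{\rm f},0)\|^p\le Ca^{p/2},\\&\mathbf E\|X^{\rm f}-M\|^p\le C\Gamma^{-Kp/2},&&\mathbf E\|M-\bar A^b\|^p\le C\Gamma^{-19}.\end{aligned}\tag{11}$$

Call a random variable $V$ *negligible* if $\mathbf P(|V|>\Gamma^{-\kappa K})\le\Gamma^{-\kappa K}$ for some $\kappa>0$ depending only on $d$ and $s$. This property is preserved by sums of boundedly many terms. By Markov's inequality, it is also preserved by multiplication by a variable with bounded $p$-th moment. By (11), $\|X-\mathrm{diag}(M,0)\|$ is negligible.

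**Lemma 12 (Volume).** The variable $\det M^{\rm a}-1$ is negligible.

*Proof.* Let $b'=\lceil\Gamma^K\rceil\le b$. Start from a unit flat state, and reset the stiff state to zero at every multiple of $b'$. The resulting flat map is a product $\prod_jM_j'$. Here $M'_j$ is the flat-to-flat block over the $j$-th interval, whose length is $n_j\le b'$.

By Lemmas 6 and 11, each discarded stiff state has bounded $p$-th moment. The difference between the true and the reset trajectory starts at zero and receives these discarded states as additions $\phi_j$. Lemma 11 gives

$$\mathbf E\Big\|X^{\rm f}-\prod_jM_j'\Big\|^p\le Ca^pb/b'\le C\Gamma^{-K}.\tag{12}$$

Determinants do not depend on coordinates, so we compute $\det M_j'$ in the coordinates attached to $b'$ in place of $b$. There the constant $a$ is at most $\gamma\sigma b'$. Lemma 11 gives

$$M_j'=\bar A^{n_j}+\Delta_j,\qquad\|\bar A^{n_j}\|\le C,\qquad\mathbf E\|\Delta_j\|^p\le C\sigma^pb'^3.$$

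With $p_1=\min(p,1)$, the choice of $\eta_0$ yields

$$\mathbf E\Big(\sum_j\|\Delta_j\|\Big)^{p_1}\le Cb\,\sigma^{p_1}b'^3\le\Gamma^{-K}.$$

When $\|\Delta_j\|\le1$, we have $\det M_j'=1+O(n_j(\theta+\sigma)+\|\Delta_j\|)$. So $\prod_j\det M_j'-1$ is negligible.

The determinant is a polynomial in the entries, and these have bounded $p$-th moments. By (11) and (12), $\det M-1$ is negligible too. Finally, the passive block has determinant $1+O(\Gamma^{-K})$. ∎

Write $X_j,M_j,M_j^{\rm a}$ for the independent copies given by consecutive blocks of $b$ samples. Put

$$\varrho=\Gamma^{-2-22/s},\qquad J=\lceil\log\log\Gamma\rceil.$$

**Lemma 13 (Spread).**

1. For $1\le h\le\Gamma^K$, we have $\mathbf P(\|M^{\rm a}\|\ge h)\ge\Gamma^{-24}h^{-2}$.
2. Let $Y$ be a unit flat vector, $e$ a unit vector supported on the active coordinates, and $t\in\mathbb R$. Then w.h.p.
$$|e^\top M_J\cdots M_1Y-t|\ge\varrho/\Gamma.$$

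*Proof.* We first show that, for $Y,e,t$ as in part 2 and $2\le R\le\sigma^{-2}$,

$$\mathbf P\big(|e^\top MY-t|\ge cRa/\Gamma\big)\ge c\min\{1,\ bR^{-q}/\log R\}.\tag{13}$$

Run the recursion from $(Y,0)$, so that $e^\top MY=e^\top Y_b$. Choose flat coordinates $k$ and $i$ on which the components of $Y$ and of $e$, respectively, have norm at least $d^{-1/2}$. Call these components $Y^{(k)}$ and $e^{(i)}$.

*Good times.* Consider the functions $n\mapsto(1,0)E_k(n)Y^{(k)}$ and $n\mapsto e^{(i)\top}E_i(n)(0,1)^\top$. Both have the form

$$g_1\cos\omega n+g_2\frac{\sin\omega n}{\omega L},\qquad|(g_1,g_2)|\ge d^{-1/2}.$$

Such a function exceeds a constant $c_1>0$ in absolute value for at least nine tenths of the integers $n<b$. Indeed, if $\omega b\ge1$, it is a sinusoid observed over at least one radian. If $\omega b<1$, it equals $\cos(\omega n)\,[g_1+g_2\tan(\omega n)/(\omega b)]$, where $\cos\omega n\ge1/2$ and the last fraction has slope between $1/b$ and $4/b$. In both cases it is $O(1/L)$-Lipschitz, and $L\to\infty$.

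Let $\ell=O(\log R)$ be given by Lemma 8. We can choose at least $cb/\ell$ deterministic times $n_j<b-\ell$, spaced more than $\ell$ apart, such that the first function is large at $n_j$ and the second is large at $b-1-n_j-\ell$. By (9) and Lemma 11, $\mathbf P(|o_{n_j}|\ge c_1/2)\ge3/4$.

*A spike occurs.* Let $\tau$ be the first time of the form $n_j+\ell$ at which the output has norm at least $c_1R/2$. Lemma 8 and the Markov property give

$$\mathbf P(\tau=n_j+\ell)\ge cR^{-q}\big(3/4-\mathbf P(\tau<\infty)\big).$$

Summing over $j$ shows that $\mathbf P(\tau<\infty)\ge c\min\{1,bR^{-q}/\ell\}$.

*The spike does not cancel.* The event $\{\tau=n\}$ belongs to $\mathcal F_n$. We have

$$e^\top Y_b=V-(f^\top z_n)(z_n^\top o_n),\qquad f^\top=(e^\top,0)\,A_{b-1}\cdots A_{n+1}\mathbf B,$$

where $V$ does not depend on $z_n$, and $f$ depends only on later samples. Column $i$ of $\mathbf B$ is the flat state $a_i(1/L_i,1)^\top$ on coordinate $i$. By (9), Lemma 11 and the choice of times, $|f|\ge c_1a_i/2\ge ca/\Gamma$ with probability at least $1/2$. Lemma 7, applied to $z_n$, proves (13).

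*Part 1.* Take $Y$ active, $t=0$ and $R=C\Gamma h/a$ in (13), and use (10).

*Part 2.* Taking $R=(b/\Gamma)^{1/q}$ in (13) gives $\mathcal Q(e^\top MY,\varrho)\le1-c$. Let $\Delta_j=M_j-\bar A^b$. By (11), w.h.p. $\|\Delta_j\|\le\Gamma^{-18/s}$ for all $j\le J$. On this event,

$$e^\top M_J\cdots M_1Y=e^\top\bar A^{Jb}Y+\sum_{j\le J}e^\top\bar A^{(J-j)b}\Delta_j\bar A^{(j-1)b}Y+O(C^J\Gamma^{-36/s}).$$

The terms of the sum are independent. The matrix $\bar A^b$ is block diagonal across coordinates and has a bounded inverse. So each term has concentration function at most $1-c$ at scale $C^{-J}\varrho$. By (3), the sum has concentration function $O(J^{-1/2})$ at that scale.

Since $C^J=\Gamma^{o(1)}$ and $s<2$, both the remainder and $\varrho/\Gamma$ are $o(C^{-J}\varrho)$. This proves part 2. ∎

Call a nonzero state *relaxed* if $\sqrt a\,|u|\le|Y|$.

**Lemma 14 (Growth).** Let $U_0$ be relaxed, with $|U_0|_*=1$. Then w.h.p. there is a time $n\le\Gamma^Kb$ such that $U_n$ is relaxed, $|U_n|_*\ge\Gamma$, and $|U_j|_*\ge\sigma^{1+4/s}$ for all $j\le n$.

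*Proof.* Put $h=\Gamma^3/\varrho$, $h'=\Gamma h^{2d}$ and $N=J+\lceil\Gamma^{25}h'^2\rceil$. All three are $\Gamma^{O(1)}$. For $K$ large, (11) and Lemmas 12 and 13 show that the following hold w.h.p.:

- $\|M_j\|\le C$ for $j\le J$, and $\|M_j\|\le\Gamma^{O(1)}$ for $j\le N$;
- $\|X_j-\mathrm{diag}(M_j,0)\|\le\Gamma^{-\kappa K}$ for $j\le N$;
- every product of consecutive $M_j^{\rm a}$ with $j\le N$ has determinant in $[1/2,2]$;
- $\|M_j^{\rm a}\|\ge h'$ for some $J<j\le N$.

*The product becomes large.* Let $P_j=M_j^{\rm a}\cdots M_{J+1}^{\rm a}$, with $P_J=I$. Let $\tau$ be the first $j$ with $\|P_j\|\ge h$. A $k\times k$ matrix satisfies $\|P^{-1}\|\le\|P\|^{k-1}/|\det P|$. Hence, for $J<j\le N$ with $j<\tau$,

$$\|M_j^{\rm a}\|\le\|P_j\|\,\|P_{j-1}^{-1}\|\le2h^{2d}<h'.$$

The last item in the list therefore forces $\tau\le N$.

*The approximation holds up to $\tau$.* We use an elementary fact, which follows by expanding the product. Suppose all consecutive products of $N$ matrices have norm at most $H\ge1$. If each factor is perturbed by at most $\varepsilon\le1/(2NH)$, then these products change by at most $2NH^2\varepsilon$.

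Up to index $\tau$, consecutive products of active blocks have norm $\Gamma^{O(1)}$. After index $J$ they equal $P_jP_i^{-1}$, and the first $J$ factors contribute at most $C^J$. Passive products have norm $O(N)$, by (9), (10) and the fact above. By triangularity, all products $M_j\cdots M_i$ with $i\le j\le\tau$ have norm $\Gamma^{O(1)}$. So do their inverses, since their determinants are bounded below. Therefore

$$X_j\cdots X_1=\mathrm{diag}(M_j\cdots M_1,0)+O(\Gamma^{O(1)-\kappa K})\qquad(1\le j\le\tau).$$

We now fix $K$ so large that this error is $o(|M_j\cdots M_1Y_0|)$, and that $N,h'\le\Gamma^K$. Then each $U_{jb}$ with $j\le\tau$ is relaxed and has norm at least $\Gamma^{-O(1)}\ge\sigma$.

*The state becomes large.* Let $f$ and $e$ be top left and right singular vectors of $P_\tau$, extended by zero on passive coordinates. The passive part of $M_J\cdots M_1Y_0$ is deterministic. Hence

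$$f^\top M_\tau\cdots M_1Y_0=\|P_\tau\|\,\big(e^\top M_J\cdots M_1Y_0-t\big),$$

where $e$ and $t$ depend only on $Y_0$ and on the blocks after $J$. Condition on those blocks and apply Lemma 13. W.h.p. the absolute value of this expression is at least $h\varrho|Y_0|/\Gamma\ge\Gamma^2/2$. So $|U_{\tau b}|_*\ge\Gamma$.

*Times inside blocks.* There are at most $Nb\le1/\sigma$ such times. By (11) and a union bound, w.h.p. every product from one of them to the end of its block has norm at most $\sigma^{-4/s}$. The lower bound $\sigma$ at block ends thus gives $\sigma^{1+4/s}$ at all times. ∎

**Lemma 15 (Arbitrary initial states).** Let $|U_0|_*=1$. With probability at least $c_0/2$, there is a time $n\le20b+2$ such that $U_n$ is relaxed and $|U_j|_*\ge\sigma^{3+4/s}$ for all $j\le n$.

*Proof.* Since $\mathbf C\mathbf FU-\mathbf CU=(\beta-\alpha\theta)S^{1/2}v$, we have

$$|\mathbf CU_0|+|\mathbf C\mathbf FU_0|\ge c/b\gg\sigma.$$

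If $|o_0|\ge\sigma$, set $n_0=0$. Otherwise set $n_0=1$, and note that w.h.p. $|o_1|\ge|\mathbf C\mathbf FU_0|-C|z_0|^2\sigma\ge\sigma$.

Let $X_1,\dots,X_{20}$ be the blocks that follow sample $n_0$, and let $n_1=n_0+1+20b$. By (11), w.h.p. $X_j=\mathrm{diag}(\bar A^b,0)+o(1)$. Considering column $m+1$ of $\mathbf B$ gives $\|X_{20}\cdots X_1\mathbf B\|\ge ca$. Lemma 7, applied to $z_{n_0}$, shows that with probability at least $c_0-o(1)$,

$$|U_{n_1}|_*\ge ca\sigma\ge\sigma^3.$$

By (11) again, w.h.p. $|U_{n_0+1}|_*\le\sigma^{-1/2}$ and the stiff rows of each $X_j$ have norm at most $\sigma^{1/5}/2$. A block that ends in a state that is not relaxed has then multiplied the norm by at most $\sigma^{1/5}$. If all twenty blocks did so, we would have $|U_{n_1}|_*\le\sigma^{7/2}$. So one of them ends in a relaxed state.

Finally, w.h.p. every product from an earlier time to $n_1$ has norm at most $\sigma^{-4/s}$. This gives the lower bound at all earlier times. ∎

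**Conclusion.** The Sherman–Morrison formula gives, in the norm $|\cdot|_*$,

$$\|A_n^{-1}\|\le C\Big(1+\frac{|z_n|^2}{|\beta-\alpha\gamma|x_n|^2|}\Big).$$

By Assumption 2, a small power of this quantity has bounded expectation. Hence

$$\mathbf E\max_{n\le1/\sigma}\log^+\|A_n^{-1}\|\le C_1\log(1/\sigma).$$

Put $C_2=4+8/s$, and choose a constant $Q$ with $c_0Q/3\ge C_1+C_2+1$. Start from any state of norm one. Apply Lemma 15, and then apply Lemma 14 successively $\lceil(Q+C_2)/\eta\rceil$ times, using the strong Markov property. With probability at least $c_0/3$, the norm reaches $\sigma^{-Q}$ before it falls below $\sigma^{C_2}$, and does so by time

$$T=\lceil C\Gamma^Kb\rceil\le\min\{\sigma^{-1},\sigma^{-\chi-\epsilon}\}.$$

Let $\tau\ge1$ be the first exit time of the norm from $[\sigma^{C_2},\sigma^{-Q})$, truncated at $T$. Then

$$\log|U_\tau|_*\ge\big(Q\,\mathbf 1\{|U_\tau|_*\ge\sigma^{-Q}\}-C_2\big)\log(1/\sigma)-\max_{n<\tau}\log^+\|A_n^{-1}\|.$$

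For fixed $\sigma$, the right side has mean at least one and a second moment bounded uniformly in the initial state. Normalize the state and repeat, obtaining stopping times $j\le\tau_j\le jT$. The strong law for martingale differences gives $\liminf_jj^{-1}\log|U_{\tau_j}|_*\ge1$ almost surely. Therefore

$$\lambda\ge1/T\ge\sigma^{\chi+\epsilon}.$$

It remains to pass to the chain with labels. For fixed samples, its state at time $n$ is an affine function of $U_0$ with linear part $\Pi_n$. The initial states with $|U_n|\le\|\Pi_n\|/n^2$ lie in a slab of width $2/n^2$. Apply the Borel–Cantelli lemma on each ball of initial states, and then Fubini's theorem. For almost every $U_0$, we obtain $\liminf_n\frac1n\log|U_n|\ge\lambda$ almost surely. ∎

### A.4 Parameter tuning and examples

*Proof of Corollary 3.* If $t_k(\beta)<\infty$, comparing chains from different initial states gives $\sup_n\mathbf E\|\Pi_n\|^k<\infty$, and hence $\lambda\le0$. Comparing their means gives $1/t_k(\beta)\le\delta$. Equation (7) for $i=d$ has a root of modulus at most $\min\{\omega_d,2\omega_d^2/\theta\}$. So for every $\beta\in[0,1]$,

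$$t_k(\beta)\ge c\max\{\mu^{-1/2},\ \theta/\mu\}.$$

If $s<k$, Lemma 8 shows that $t_k(\beta)=\infty$ for $\theta\le c$. This proves parts 1 and 3.

If $1<s<2$, Theorem 2 shows that $t_1(\beta)=\infty$ for $\theta\le\sigma^{s/2+\epsilon}$. This is the lower bound in part 2. For the upper bound, apply Theorem 1 with $p$ close to $s$ and $\theta=\max\{\sqrt\mu,\,C\sigma^{p/2}\}$. ∎

*Proof of Lemma 4.* Let $\xi$ be the stiff coordinate of a sample, and put $\omega=\sqrt\gamma$ and $X=\omega w$. At $\beta=1$, one step of the stiff chain is

$$v'=v-\omega X-\Delta,\qquad X'=X+\omega v',\qquad\Delta=\omega(\xi^2-1)X+\alpha\omega^2\xi^2v.$$

The energy $\mathcal E=X^2+v^2-\omega Xv$ satisfies the exact identity $\mathcal E'=\mathcal E-\Delta(2v-\omega X)+\Delta^2$. Let $\psi$ be the polar angle of $(X,v)$. We expand on the event $\xi^2\le\omega^{-1/2}$, whose complement contributes $O(\omega^3)$ because $\xi$ has all moments. The mean increment of $\psi$ is $-\omega+O(\omega^2)$, and

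$$\mathbf E(\mathcal E'/\mathcal E)^{p/2}=1+\omega^2g(\psi)+O(\omega^3),$$

$$g(\psi)=\tfrac p2\big[-2\alpha\sin^2\psi+\varkappa\cos^2\psi+(p-2)\varkappa\sin^2\psi\cos^2\psi\big].$$

The average of $g$ is $\bar g=\frac p2\big((p+2)\varkappa/8-\alpha\big)$. Choose a periodic function $k$ with derivative $g-\bar g$, and set $\Phi=\mathcal E^{p/2}(1+\omega k(\psi))$. Uniformly in the state,

$$\mathbf E\,\Phi(X',v')=\big(1+\omega^2\bar g+O(\omega^3)\big)\,\Phi(X,v).$$

Since $\Phi$ is comparable to $|(X,v)|^p$, iteration gives the formula for $\varphi(p)$.

Now let $\xi$ be standard Gaussian and $\alpha=\beta=1$. The formula gives $s>1$ for small $\gamma$. The scalar output satisfies the renewal equation

$$\mathbf Eo_n^2=(\mathbf Eo_n)^2+2\gamma^2\sum_{j<n}h_{n-1-j}^2\,\mathbf Eo_j^2,\qquad\sum_nh_nt^n=\frac{2-t}{1-2(1-\gamma)t+(1-\gamma)t^2}.$$

The variance formula for an ARMA(2,1) process gives

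$$2\gamma^2\sum_nh_n^2=\frac{4+6\gamma}{4-3\gamma}>1.$$

Thus $\mathbf Eo_n^2$ grows exponentially, and $\varphi(2)>0$. For Gaussian inputs, $\varphi$ is finite and convex on $(0,\infty)$, hence continuous at $2$. It follows that $s<2$. ∎
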